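# The Score Advantage of Maximal Ancestral Graphs over Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact search over maximal ancestral graphs (MAGs) is far more expensive than exact search over Bayesian networks (BNs). We determine how much it can gain under the linear Gaussian BIC score. For $n$ variables and large sample size $N$, the largest possible difference between the two optimal scores is $\big(\binom n2-3n+o(n)\big)\frac{\ln N}{2}$. In particular, some MAGs with $3n+o(n)$ edges can only be represented by BNs that omit $o(n)$ edges of the complete graph. For c-components of at most $c$ nodes, the coefficient becomes $(1-\frac1c)\binom n2-\Theta(n^{3/2})$, and we give the corresponding formula for every parent limit. The upper bounds hold for every dataset, and without a parent limit their leading terms are reached with $n\ln^4 n$ samples.

## 1 INTRODUCTION

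MAGs extend BNs to systems with latent confounders [Richardson and Spirtes, 2002]. Rantanen et al. [2021] gave an exact algorithm for finding BIC-optimal MAGs, under a limit $c$ on the size of a c-component and a limit $p$ on its parent relations. Integer programming approaches [Chen et al., 2021, Ryšavý et al., 2025] and faster greedy methods [Hu and Evans, 2024] are also available.

Rantanen et al. evaluate a MAG by its Bayes factor against the optimal BN, and report factors of 2–10 on synthetic data. They also observe a trade-off between $c$ and $p$, and point out that MAGs without a sink c-component obstruct the usual dynamic programming. This raises a question that does not seem to have been studied: how large can that Bayes factor be, and which MAGs make it large?

The closest earlier results concern related models. Marginalizing a hidden variable can make a BN dense [Elidan et al., 2000], but the children of that variable then form a clique in the MAG too. Finding a smallest BN for a distribution with hidden variables is NP-hard [Chickering et al., 2004]. Lipton et al. [1979] showed that sparse random graphs have nearly complete fill-in under every elimination order. Their reasoning, applied to bidirected graphs, gives the leading term $\binom n2$ for unrestricted MAGs and large $N$, so we do not claim that term as new. However, bidirected graphs always fall $\Omega(n^{4/3})$ edges short of it, and they save only $O(n)$ edges when $c$ is bounded.

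In this work we reduce the question to an extremal problem on graphs. For every fixed $c$ and every $p$, we solve that problem up to a constant factor in the error term. For unrestricted MAGs we also find the constant of the second-order term. We then treat small samples, and apply the bounds to published scores.

## 2 THE SCORE ADVANTAGE

Graphs have $n\ge2$ nodes and directed and bidirected edges, and $|G|$ is the number of edges of $G$. The set $\mathrm{an}(Z)$ consists of $Z$ and its ancestors. Nodes joined by a bidirected edge are *spouses*, and the connected components of the bidirected part are the *c-components*. A *collider path* is a path whose interior nodes are all colliders. A single edge counts as one.

A graph is *ancestral* if it has no directed cycle and no node is an ancestor of one of its spouses. It is a *MAG* if, in addition, no non-adjacent $x,y$ are joined by an *inducing path*, that is, a collider path inside $\mathrm{an}(\{x,y\})$. Let $\mathcal G(n,c,p)$ be the class of MAGs in which every c-component $C$ satisfies $|C|\le c$ and $\sum_{v\in C}|\mathrm{pa}(v)|\le p$.

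A *dataset* consists of $N$ samples with a positive definite sample covariance matrix. This requires $N>n$, and for $N>n$ every positive definite matrix occurs. With $\hat L_G$ the maximum of the linear Gaussian likelihood, the BIC score is
$$s(G)=\ln \hat L_G-\tfrac12(|G|+2n)\ln N .$$

**Problem 1.** *Given a class $\mathcal G$ of MAGs, find the largest value over all datasets of*
$$\Delta=\max_{G\in\mathcal G}s(G)-\max_{\text{DAG }D}s(D).$$

The Bayes factor above is $e^\Delta$. The DAGs have no parent limit.

For an order $\pi$ of the nodes, let $\mathrm{pos}(v)$ be the number of predecessors of $v$. We use the minimal independence maps of Verma and Pearl [1988], minimized over orders as in Raskutti and Uhler [2018].

**Definition 1** (saving). *For a MAG $G$ and any order $\pi$, the DAG $D_\pi$ has the edge $x\to y$ if $x$ precedes $y$ and the two are m-connected in $G$ given the other predecessors of $y$. The saving of $G$ is*
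$$\mathrm{sav}(G)=\min_\pi|D_\pi|-|G|.$$
*Let $g(n,c,p)$ be the largest saving in $\mathcal G(n,c,p)$, and $g(n)$ the largest saving of any MAG on $n$ nodes.*

We now state the results, which are proved in the rest of the paper.

**Theorem 1.** *Let $g$ be the largest saving in $\mathcal G$. Every dataset satisfies $\Delta\le\frac g2\ln N$. For all sufficiently large $N$, some dataset attains equality.*

**Theorem 2.** *Fix $c\ge2$. Let $q=\min(n-1,\,p+c-1)$ and $m=\sum_{i=0}^{n-1}\min(i,q)=nq-\binom{q+1}2$. Then*
$$g(n,c,p)=\Big(1-\frac1c\Big)m-\Theta\big(n+q^{3/2}\big),$$
*where the implied constants are positive and depend only on $c$.*

**Theorem 3.** $\displaystyle \binom n2-3n-O(n^{6/7}\ln n)\le g(n)\le\binom n2-3n+O(n^{3/4}).$

**Theorem 4.** *Fix $c\ge2$ and $\varepsilon>0$. For all sufficiently large $n$, all $p\ge n$ and all $N\ge n\ln^4n$, some dataset satisfies, for the class $\mathcal G(n,c,p)$,*
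$$\Delta\ge\Big(1-\frac1c-\varepsilon\Big)\binom n2\frac{\ln N}2 .$$

### 2.1 FROM SCORES TO ORDERS

We use the following published facts.

- The linear Gaussian model of a MAG consists of exactly the regular Gaussians that satisfy its m-separations [Richardson and Spirtes, 2002, Theorem 8.14].
- This model contains a *faithful* distribution, one with no further conditional independences. To obtain it, replace each bidirected edge by a latent parent and marginalize a Gaussian faithful to the resulting DAG [Spirtes et al., 1993].
- Nodes $x,y$ are m-separated by $W$ exactly when $W$ separates them in the undirected graph on $A=\mathrm{an}(\{x,y\}\cup W)$ that joins the endpoints of every collider path inside $A$ [Richardson and Spirtes, 2002, Theorem 3.18].
- A graph with $r$ nodes and $e$ edges has an independent set of size at least $r^2/(2e+r)$ (Turán's theorem).

The next two lemmas are also known. The first is Lemma 1 of Rantanen et al. [2021], stated for ancestral graphs. Part (b) of the second corresponds to the ordered local Markov property of Richardson [2003].

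**Lemma 1.** *In an ancestral graph, an inducing path between non-adjacent nodes has at least three edges, all bidirected, and both endpoints have parents.*

*Proof.* Let the path be $x,z_1,\dots,z_k,y$. The arrowhead at $z_1$ gives $z_1\notin\mathrm{an}(x)$, so $z_1\in\mathrm{an}(y)$. Likewise $z_k\in\mathrm{an}(x)\setminus\mathrm{an}(y)$. Hence $k\ge2$ and both endpoints have parents. An edge $x\to z_1$ would give $z_k\in\mathrm{an}(y)$, so the first edge is bidirected. By symmetry, so is the last. □

**Lemma 2.** *Let $G$ be a MAG.*

*(a) If $x,y\in Z$ are joined by a collider path inside $\mathrm{an}(Z)$, they are m-connected given $Z\setminus\{x,y\}$. In particular, nodes adjacent in $G$ are adjacent in every $D_\pi$.*

*(b) Let $\pi$ be topological, and let $C$ be the c-component of $y$ in the subgraph induced by $y$ and its predecessors. The parents of $y$ in $D_\pi$ are $(C\cup\mathrm{pa}_G(C))\setminus\{y\}$.*

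*Proof.* Part (a) follows from the third fact. In (b), the prefix $Z$ ending at $y$ equals $\mathrm{an}(Z)$. So $x\to y$ is in $D_\pi$ exactly when a collider path inside $Z$ joins $x$ and $y$. As $y$ has no child in $Z$, this means that $x\in C\cup\mathrm{pa}_G(C)$. □

*Proof of Theorem 1.* Take a distribution in the model of $G$ and regress each variable on its predecessors in $\pi$. The coefficients vanish outside $D_\pi$, so the model of $D_\pi$ contains that of $G$. For the best $\pi$, this gives $s(D_\pi)\ge s(G)-\frac12\mathrm{sav}(G)\ln N$, which proves the bound.

For equality, let $G$ have saving $g$, and let the sample covariance be a fixed matrix $\Sigma$ faithful to $G$. A DAG whose model contains $\Sigma$ has the same likelihood as $G$. By faithfulness, it contains $D_\pi$ for each of its topological orders $\pi$. Any other DAG loses $\Omega(N)$ in log-likelihood, because its model is closed in the positive definite cone and the likelihood has compact superlevel sets. Thus $\Delta\ge\frac g2\ln N$ for large $N$. □

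## 3 BOUNDED C-COMPONENTS

Theorem 2 follows from Lemmas 3 and 4 below. Implied constants in this section depend only on $c$.

### 3.1 AN UPPER BOUND

A large saving requires the first node of each c-component to have many parents, which the other nodes then inherit in $D_\pi$. We show that these first nodes must contain a long directed path. Reordering along that path prevents the inheritance.

**Lemma 3.** *For $G\in\mathcal G(n,c,p)$, the quantity $\Lambda=(1-\frac1c)m-\mathrm{sav}(G)$ is $\Omega(n+q^{3/2})$.*

*Proof.* Let $\pi$ be topological. By Lemma 2(b), the *deficit*
$$\delta(v)=\min(\mathrm{pos}(v),q)-|\mathrm{pa}_{D_\pi}(v)|$$
is nonnegative. The deficits sum to $m-|D_\pi|$. Since $\mathrm{sav}(G)\le|D_\pi|-|G|$,
$$\Lambda\ge\Big(1-\frac1c\Big)\sum_v\delta(v)+|G|-\frac{|D_\pi|}c .$$

Call the first node of a c-component $C$ its *leader*. A leader has the same parents in $G$ and $D_\pi$. Let $a_C$ be their number, and let $b_C$ count the directed edges of $G$ into the other nodes of $C$.

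The graph $G$ has at least $|C|-1+a_C+b_C$ edges with an arrowhead in $C$. The DAG $D_\pi$ has at most $\binom{|C|}2+|C|a_C+(|C|-1)b_C$ edges into $C$. Hence
$$\Lambda\ge\sum_C\Big[\Big(1-\frac1c\Big)\sum_{v\in C}\delta(v)+\frac{|C|-1}2+\frac{(c-|C|)a_C+b_C}c\Big].\tag{1}$$

All terms in (1) are nonnegative. A singleton $\{v\}$ contributes $(1-\frac1c)\min(\mathrm{pos}(v),q)$, and any other c-component contributes at least $|C|/4$. Therefore, for every topological order,
$$\Lambda\ge\frac{n-1}4,\qquad\sum_v\delta(v)\le2\Lambda,\qquad\sum_C(|C|-1+b_C)\le c\Lambda.\tag{2}$$

It remains to show $\Lambda=\Omega(q^{3/2})$ when $r=\lfloor q/(2c)\rfloor\ge1$. The first $q$ nodes of $\pi$ include at least $2r$ leaders. Take the last $r$ of these, each of which has position at least $r$. Every non-adjacent pair among them adds one to a deficit, so there are at most $2\Lambda$ such pairs. By Turán's theorem they contain a clique, and hence a directed path $f_1\to\dots\to f_t$, with
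$$t\ge\frac{r^2}{4\Lambda+r}\ge\frac{r^2}{5\Lambda}.$$
The last step uses $r\le(n-1)/4\le\Lambda$.

Suppose $t_0$ of the $f_i$ have no spouse. Each of these contributes at least $r/2$ to (1), so $t_0r\le2\Lambda$. For every other $f_i$, choose a spouse $l_i$, and let $C_i$ be their c-component.

Define the *level* of $v$ as the largest $i$ with $f_i\in\mathrm{an}(v)$, or $0$ if there is none. Sort the nodes by level, breaking ties by $\pi$. The resulting order $\pi'$ is topological and has the same first $r$ nodes as $\pi$.

By ancestrality, $l_i$ has level less than $i$, so it precedes $f_i$ in $\pi'$. By Lemma 2(b), it has at most $|C_i|-1+b_{C_i}$ parents in $D_{\pi'}$, where $b_{C_i}$ still refers to $\pi$. Its position in $\pi'$ is at least $r$. Applying the second inequality of (2) to $\pi'$ and the third to $\pi$ gives
$$(t-t_0)r-c\Lambda\le2\Lambda .$$
Thus $tr\le(c+4)\Lambda$, and so $\Lambda^2\ge r^3/(5c+20)$. □

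### 3.2 A MATCHING CONSTRUCTION

A *star* is a c-component consisting of a *hub* and $c-1$ *leaves*, each joined to the hub by a bidirected edge. By Lemma 1, an ancestral graph whose c-components are stars or singletons is a MAG.

We arrange the stars in blocks, so that each hub is an ancestor of the leaves of all other stars in its block. This is the crown poset of Dushnik and Miller [1941]. In any order, at most one star per block can then avoid passing the parents of its hub to its leaves.

**Lemma 4.** *Some $G\in\mathcal G(n,c,p)$ has $\mathrm{sav}(G)\ge(1-\frac1c)m-O(n+q^{3/2})$.*

*Proof.* For bounded $q$ we have $m=O(n)$, and the empty graph suffices. Otherwise put
$$w=q-3c,\qquad k_1=\lceil\sqrt w\rceil,\qquad k_2=\lfloor w/(3c)\rfloor .$$
We may assume $k_1\le k_2\le\binom{k_1}2$. A *small* block has $k_1$ stars, and a *large* block has $k_2$.

Create small blocks until at least $2w$ nodes are used. Continue with large blocks as long as room remains for a small block after them, and finish with small blocks. Stop as soon as a small block no longer fits, and leave the remaining $O(\sqrt w)$ nodes isolated. There are $O(\sqrt w+n/w)$ blocks, and the last one is small.

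In each block $b$ except the last, assign to every hub $h$ a different pair $P_h$ of hubs of block $b+1$. Add directed edges as follows.

1. Make $h$ a parent of all hubs of block $b+1$ outside $P_h$.
2. Make both hubs in $P_h$ parents of all leaves of $h$.
3. For every block $b$, give each of its hubs further parents from blocks $1,\dots,b-3$, until it has $w$ parents or these blocks are exhausted.

Each star has at most $w+2(c-1)\le p$ parent relations.

To check ancestrality, give the hubs of block $b$ the *time* $b$, and its leaves the time $b+2$. Time increases strictly along directed edges. So there is no directed cycle, and no leaf is an ancestor of its hub. A directed path from $h$ to one of its leaves would need an edge from $h$ into $P_h$, and there is none. Hence $G\in\mathcal G(n,c,p)$.

Now let $\pi$ be any order, not necessarily topological. In a block $b$ other than the last, let $l^*$ be the first leaf in $\pi$ and $h^*$ its hub. Any other hub $h$ of the block has a child in $P_{h^*}\setminus P_h$, so $h\in\mathrm{an}(l^*)$.

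Let $x$ be a parent of $h$ and $y$ a leaf of $h$. Every prefix containing $y$ contains $l^*$. Lemma 2(a), applied to $x\to h\leftrightarrow y$, therefore makes $x$ and $y$ adjacent in $D_\pi$. Since $x$ has time less than $b$ and $y$ has time $b+2$, these pairs are all distinct, and none is adjacent in $G$.

We have excluded the hubs of the last block and one hub of every other block, each with at most $w$ parents. Summing over all hubs thus gives
$$|D_\pi|-|G|\ge(c-1)\sum_h|\mathrm{pa}(h)|-O(n+w^{3/2}).\tag{3}$$

Let $n_b$ count the nodes in the first $b$ blocks, with $n_b=0$ for $b\le0$. A hub of block $b$ has at least $\min(w,n_{b-3})$ parents. If $n_{b-3}<w$, then $n_b<2w$, so the first $b$ blocks are small and $n_b-n_{b-3}\le3ck_1$. Hence every hub has at least $\min(w,n_b)$ parents, apart from $O(w)$ hubs that fall short by $O(\sqrt w)$. It follows that
$$c\sum_h|\mathrm{pa}(h)|\ge\sum_{i=0}^{n-1}\min(i,w)-O(w^{3/2})\ge m-O(n+q^{3/2}).$$
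Substituting this in (3) proves the lemma. □

### 3.3 THE ROLE OF SINK C-COMPONENTS

Call a MAG *ordered* if its c-components can be listed so that all edges between them point forward. These are the MAGs that can be dismantled by repeatedly removing a sink c-component. They cannot reach the leading term of Theorem 2, and for $c=2$ they reach at most half of it.

**Proposition 1.** *For $c\ge2$, every ordered $G\in\mathcal G(n,c,p)$ has $\mathrm{sav}(G)\le(1-\frac3{2c})m+\frac{cn}2$.*

*Proof.* Use a topological order that lists the c-components consecutively. Singletons need no extra edges. Let $|C|\ge2$, and let $P$ be the set of external parents of $C$.

At least two nodes of $C$ have no parent in $C$, since a unique such node would be an ancestor of its spouses. We can therefore choose a leader that is the only child in $C$ of at most half the nodes of $P$. Each of those nodes needs at most $|C|-1$ extra edges into $C$, and each other node of $P$ needs at most $|C|-2$.

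So $C$ needs at most $(|C|-\frac32)|P|+\binom{|C|}2$ extra edges. Sum over $C$, using $|P|\le\min(\mathrm{pos}(v),q)$ for $v\in C$. □

## 4 UNRESTRICTED MAGS

Theorem 3 follows from Lemmas 5 and 6 below.

Directed edges are essential here. A bidirected graph with $e$ edges has an independent set of size $\alpha\ge n^2/(2e+n)$. Placing this set first shows that the saving is at most $\binom n2-e-\binom\alpha2=\binom n2-\Omega(n^{4/3})$.

### 4.1 AN UPPER BOUND

The constant 3 accounts for one parent and two earlier spouses per node. The main step is to show that nodes with only one earlier spouse can be charged to edges missing from a suitable $D_\pi$.

**Lemma 5.** *For every MAG $G$, the quantity $L=\binom n2-\mathrm{sav}(G)$ is at least $3n-O(n^{3/4})$.*

*Proof.* We may assume $L\le3n$. Call a node *free* in a topological order if it precedes all its spouses. Choose a topological order $\pi$ with the largest possible number $\varphi$ of free nodes, and let $R$ be the sum of their positions.

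Let $\nu$ count the non-adjacent pairs of $D_\pi$. Let $e_\to$ and $e_\leftrightarrow$ count the directed and bidirected edges of $G$. Then
$$L\ge\nu+e_\to+e_\leftrightarrow.$$

Let $U_a$ be the set of nodes whose only earlier spouse is $a$. Move $a$ and its descendants to the end, keeping the relative order within both parts. The new order is topological, and the nodes before $a$ keep their places. No node of $U_a$ is a descendant of $a$, so all nodes of $U_a$ become free.

By the choice of $\pi$, the size $|U_a|$ is therefore at most the number of free nodes of $\pi$ at or after $a$. Summing over $a$ gives $\sum_a|U_a|\le R+\varphi$. Counting each bidirected edge at its later endpoint, we obtain
$$e_\leftrightarrow\ge2(n-\varphi)-\sum_a|U_a|\ge2n-3\varphi-R.\tag{4}$$

By Lemma 2(b), each predecessor of a free node is either its parent in $G$ or non-adjacent to it in $D_\pi$. So the free nodes contribute $R$ to $\nu+e_\to$. If $G$ has $\sigma$ parentless nodes, the other nodes contribute at least $n-\varphi-\sigma$. Adding (4) cancels $R$:
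$$L\ge3n-4\varphi-\sigma .$$

Finally, $\binom\varphi2\le R\le L\le3n$ gives $\varphi=O(\sqrt n)$. An independent set of parentless nodes can be placed first, which makes all its nodes free. Turán's theorem and $|G|\le3n$ thus give $\varphi\ge\sigma^2/(7n)$, so $\sigma=O(n^{3/4})$. □

### 4.2 A MATCHING CONSTRUCTION

Maximality forbids the ancestors of two non-adjacent nodes from connecting them by a collider path. We build a graph in which the ancestors of a few more nodes connect almost everything.

**Lemma 6.** *For large $n$, there is a MAG with at most $3n+O(n^{6/7}\ln n)$ edges for which every $D_\pi$ has only $O(n^{6/7})$ non-adjacent pairs.*

*Proof.* Put $r=\lceil n^{2/7}\rceil$ and $\ell=\lceil2\log_2r\rceil$. The *core* has a root $o$ and $r$ *ports*. For each port $a$ and each $j=1,\dots,\ell$, it also has a path
$$a\leftrightarrow z_{a,j,0}\leftrightarrow z_{a,j,1}\leftrightarrow o .$$
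The *arm* of $a$ consists of $a$ and its $2\ell$ nodes $z_{a,j,i}$. Core nodes have no parents.

Give each pair $\tau$ of ports a different word $u(\tau)\in\{0,1\}^\ell$. Divide the nodes outside the core as evenly as possible into $\binom r2$ *groups*, one for each pair. Each group has $O(n^{3/7})$ nodes. Group $\tau$ has the following edges.

1. Each of its nodes is a spouse of both ports in $\tau$.
2. One of its nodes, the *head*, is the only parent of the others.
3. The parents of the head are $o$ and, for every port $a\notin\tau$, the nodes $a$ and $z_{a,j,u_j(\tau)}$ for $j=1,\dots,\ell$.

The graph is ancestral and has at most $3n+O(r^3\ell)$ edges.

*Maximality.* By Lemma 1, it suffices to exclude bidirected paths inside $A=\mathrm{an}(\{x,y\})$ between nodes $x$ and $y$ of groups $\tau$ and $\tau'$. The set $A$ contains no port of $\tau\cap\tau'$, which settles the case $\tau=\tau'$.

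For $a\in\tau\setminus\tau'$ and each $j$, the set $A$ contains exactly one of $z_{a,j,0}$ and $z_{a,j,1}$. A bidirected path from $x$ inside $A$ is therefore confined to group $\tau$, these ports $a$, and the nodes $z_{a,j,0}$. It cannot reach $y$.

*Missing edges.* Fix any order $\pi$, and assign each pair of nodes to the shortest prefix $Z$ containing it. Prefixes that meet at most three groups have $O(n^{3/7})$ nodes, so they account for $O(n^{6/7})$ pairs.

Suppose that $Z$ meets at least four groups. Call a port $a$ *weak* for $Z$ if at most one of these groups has $a\notin\tau$. At most one port is weak, since two weak ports would both belong to at least two different pairs $\tau$.

If $a$ is not weak, two groups met by $Z$ avoid $a$, and their words differ at some $j$. Then $\mathrm{an}(Z)$ contains $a$, $z_{a,j,0}$, $z_{a,j,1}$ and $o$. Every other node of this arm is a spouse of $a$ or of $o$. Moreover, each group node is a spouse of a port that is not weak.

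Hence all nodes of $Z$ outside the arm of the weak port are joined by bidirected paths inside $\mathrm{an}(Z)$. By Lemma 2(a), a non-adjacent pair assigned to $Z$ must meet that arm.

A port that is weak for $Z$ is weak for every shorter prefix. So only one port $a$ is ever weak after four groups have been met. While it is weak, the prefix meets at most $r$ groups and has $O(n^{5/7})$ nodes. This leaves only $O(\ell n^{5/7})$ further non-adjacent pairs. □

## 5 SMALL SAMPLES

The proof of Theorem 1 gives no bound on the sample size. With few samples, a BN may omit edges of $D_\pi$ whose coefficients are small. We use random parameters and a volume argument to show that, for all orders at once, few coefficients are small.

Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $\Psi(M)$ be the lower triangular part of $M$ with its diagonal halved, so that $\|\Psi(M)\|_F\le\|M\|_F$. We need two published estimates for $n\times n$ matrices.

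- $\|\Psi(M)\|=O(\ln n)\|M\|$ [Kwapień and Pełczyński, 1970].
- A matrix with independent centered entries in $[-a,a]$ has norm at most $C_0a\sqrt n$ with probability at least $1/2$, for an absolute constant $C_0$ [Vershynin, 2018, Theorem 4.4.5].

*Proof of Theorem 4.* Fix an integer $k\ge\max(2,\,5/\varepsilon)$. Implied constants depend only on $c$ and $k$.

*The graph.* Form $\lfloor n/(kc)\rfloor$ blocks of $k$ stars. Leave the remaining nodes isolated, with unit variance. Make each hub a parent of the leaves of the other stars in its block, and a child of every node in earlier blocks. This gives a MAG $G\in\mathcal G(n,c,n)$ with $|G|\le\frac1c\binom n2+O(n)$. For $c=k=2$, a single block is the MAG in Figure 1(a) of Rantanen et al. [2021].

Let $G^\circ$ consist of one block and an extra node that is a parent of all its hubs. Fix a Gaussian faithful to $G^\circ$, and use its within-block parameters in every block of $G$. These give block diagonal matrices $B_0$ of coefficients and $\Omega$ of error covariances. Let $A$ hold the coefficients of the edges between blocks, with $A_{hx}$ on $x\to h$, and put
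$$T=(I-B_0-A)^{-1},\qquad\Sigma=T\Omega T^\top .$$

*Dependence on $A$.* For an order $\pi$, write $\Sigma^{-1}=W^\top W$, where $W$ is lower triangular in that order and has a positive diagonal. The derivatives at $A$ in a direction $H$ are
$$d\Sigma=TH\Sigma+\Sigma H^\top T^\top,\qquad dW_A(H)=-\Psi(W\,d\Sigma\,W^\top)\,W .$$

Let $\mathcal A=\{A:\|A\|\le\theta/\ln n\}$ for a small constant $\theta>0$. On this convex set, $T$, $\Sigma$ and $W$ have bounded norms. Integration from $0$ to $A$ shows that each differs from its value at $0$ by $O(\theta)$ in operator norm. Consequently, uniformly in $\pi$,
$$\|dW_A(H)-dW_0(H)\|_F\le O(\theta)\|H\|_F\qquad(A\in\mathcal A).\tag{5}$$

*The derivative at zero.* In each block, find the star containing the first leaf in $\pi$, and call its leaves *exceptional*. Call a pair of nodes *regular* if they lie in different blocks and neither is exceptional. At most $n^2/k+O(n)$ pairs are not regular.

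Let $\{x,y\}$ be regular, with $y$ in the later block. Let $v$ be whichever of the two comes later in $\pi$, and let $Z$ be the prefix ending at $v$. Put $K=(\Sigma_{ZZ})^{-1}$, padded with zeros. The entry of $W$ for this pair is $K_{yx}/\sqrt{K_{vv}}$.

At $A=0$ all these matrices are block diagonal, so
$$K_{yx}=0,\qquad dK_{yx}=-(KTH\Sigma K)_{yx}.$$
This derivative involves only the entries of $H$ between the two blocks. For a hub $h$ in the block of $y$, the identity $(\Sigma K)_{xx}=1$ gives $\partial K_{yx}/\partial A_{hx}=-(KT)_{yh}$.

We claim that this is nonzero for some $h$. Let $Z'$ be the part of $Z$ in the block of $y$. Either $y$ is a hub, or its hub has a child in $Z'$, namely the first leaf of the block. By Lemma 2(a), the extra node of $G^\circ$ is m-connected to $y$ given $Z'\setminus\{y\}$. By faithfulness, their entry in the precision matrix of $Z'$ and the extra node is nonzero. That entry equals $-\sum_h(KT)_{yh}\beta_h$, where $\beta_h$ is the coefficient from the extra node to $h$. This proves the claim.

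There are only finitely many configurations within a block. So the entry of $W$ for each regular pair has a partial derivative at $0$ of absolute value at least some $\gamma=\gamma(c,k)>0$. Choose $\theta$ so that the factor in (5) is at most $\gamma/2$.

*Choosing $A$.* Draw the free entries of $A$ independently and uniformly from $[-a,a]$, where $a=\theta/(C_0\sqrt n\ln n)$. Then $A\in\mathcal A$ with probability at least $1/2$. Put
$$t=\lceil n^2/(k^3c^2)\rceil,\qquad\rho^2=n/\ln^{5/2}n .$$

Fix $\pi$ and $t$ regular pairs, no two of which join the same two blocks. Let $\Phi(A)\in\mathbb R^t$ list their entries of $W$. For each pair, select an entry of $A$ as above. The Jacobian of $\Phi$ at $0$ in the selected entries is diagonal, with diagonal entries of absolute value at least $\gamma$. By (5), if $A,A'\in\mathcal A$ differ only in selected entries, then
$$\|\Phi(A)-\Phi(A')\|_2\ge\tfrac\gamma2\|A-A'\|_F .$$

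Condition on the unselected entries. The event that $A\in\mathcal A$ and $\|\Phi(A)\|_2\le\rho$ confines the selected entries to a ball of radius $4\rho/\gamma$. The unit ball of $\mathbb R^t$ has volume at most $(5/\sqrt t)^t$, so this event has probability at most
$$\Big(\frac{10\rho}{\gamma a\sqrt t}\Big)^t=\big(O(\ln^{-1/4}n)\big)^t=2^{-\omega(n^2)} .$$

There are only $2^{O(n^2)}$ choices of the order and the pairs. For large $n$, we can therefore fix $A\in\mathcal A$ with $\|\Phi(A)\|_2>\rho$ for all of them. Take a dataset whose sample covariance is the resulting $\Sigma$.

*The optimal BN.* Let $D$ be an optimal DAG, with topological order $\pi$. Let $W'$ be the triangular factor of its fitted precision matrix. It vanishes on the non-adjacent pairs of $D$. With $M=W'W^{-1}$, the log-likelihood lost against the complete DAG is
$$\frac N2\Big(\|M\|_F^2-2\sum_i\ln M_{ii}-n\Big)\ge\frac N2\|M-I\|_F^2 .$$

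By optimality, this loss is at most $\frac12\binom n2\ln N$. For large $n$ and $N\ge n\ln^4n$, it follows that
$$\|W'-W\|_F^2=O\big(n^2(\ln N)/N\big)=O(n/\ln^3n)<\rho^2 .$$

So $D$ omits regular pairs in fewer than $t$ pairs of blocks. It therefore omits at most $(kc)^2t+n^2/k+O(n)=2n^2/k+O(n)$ edges in total. Since $G$ fits the data exactly,
$$\Delta\ge(|D|-|G|)\frac{\ln N}2\ge\Big[\Big(1-\frac1c\Big)\binom n2-\frac{2n^2}k-O(n)\Big]\frac{\ln N}2 .$$
The choice of $k$ completes the proof. □

Taking $c$ large shows that unrestricted MAGs reach $(1-o(1))\binom n2\frac{\ln N}2$ in the same range of $N$.

## 6 A CHECK ON REPORTED SCORES

Theorem 1 makes no assumption about how the data were generated, so it can be used to check implementations. For $n=8$, even the trivial bound $g(8)\le28$ limits the advantage of any MAG to $14\ln N$.

The exact search of Rantanen et al. [2021] with $c=2$ and $p=8$ includes every DAG on eight nodes. No MAG should therefore exceed its score by more than this limit. Two rows of their Table 1 do.

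| Dataset ($n=8$) | Exact search | Bootstrapped competitor | Difference | $14\ln N$ |
|---|---|---|---|---|
| ecoli70, $N=200$ | −1378.43 | −1252.90 (GFCI) | 125.5 | 74.2 |
| ecoli70, $N=400$ | −2684.62 | −2413.51 (FCI) | 271.1 | 83.9 |

Under the stated limits, the two scores in each row cannot both be correct. The table does not reveal the cause. If the error lies in the scores of the competitors, these rows understate the merit of exact search.

## 7 CONCLUSION

We determined how far an optimal MAG can outscore an optimal BN. For fixed $c$ and $1\ll p\ll n$, the largest advantage in large samples is about $\frac12(1-\frac1c)np\ln N$. It grows linearly in $p$, while raising $c$ from 2 to any other constant less than doubles it. Reaching it requires MAGs whose c-components cannot be ordered. Without any limits, the extremal MAGs save all but about $3n$ edges of the complete graph.

Two questions remain open: the second-order term when $c$ grows with $n$, and the sample size needed to attain the second-order terms or the bounds for $p<n$.

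## References

R. Chen, S. Dash, and T. Gao. Integer programming for causal structure learning in the presence of latent variables. In *ICML*, 2021.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.*, 5:1287–1330, 2004.

B. Dushnik and E. W. Miller. Partially ordered sets. *Amer. J. Math.*, 63(3):600–610, 1941.

G. Elidan, N. Lotner, N. Friedman, and D. Koller. Discovering hidden variables: A structure-based approach. In *NIPS*, 2000.

Z. Hu and R. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16(2):346–358, 1979.

K. Rantanen, A. Hyttinen, and M. Järvisalo. Maximal ancestral graph structure learning via exact search. In *UAI*, volume 161 of *PMLR*, pages 1237–1247, 2021.

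G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1):e183, 2018.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scand. J. Stat.*, 30(1):145–157, 2003.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Ann. Stat.*, 30(4):962–1030, 2002.

P. Ryšavý, P. Rytíř, X. He, G. Korpas, and J. Mareček. ExMAG: Learning of maximally ancestral graphs. arXiv:2503.08245, 2025.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *UAI*, 1988.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
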